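\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathop{\mathbf{E}}}
\newcommand{\Tab}{\mathsf{Tab}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\Sh}{\mathsf{Sh}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Interactive Verifiable Computing with Constantly Many Look-ups\\ in a Table of Rate Close to One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who has encoded a data set into a look-up table can check an untrusted server's claims about the data by a sumcheck protocol, with no cryptographic assumption. For data of length $d$, the standard protocols need either a table of size $d^{1+\epsilon}$ or messages of length $d^{\epsilon}$. We show that neither cost is necessary. For every constant $\gamma>0$, every field and all large $d$, we encode a polynomial with $d$ coefficients into a public table of at most $(1+\gamma)d$ field elements, using $d\polylog d$ operations. Each evaluation can then be verified with $\polylog d$ operations and a \emph{constant} number of look-ups, with soundness error $1/2$ against an unbounded server. The honest server performs $O(d)$ operations. In the language of coding theory, we construct asymptotically good codes that have a constant-query sumcheck with polylogarithmic communication. The same table supports all log-space uniform NC computations on binary data. For NP relations in that class we also obtain interactive PCPs whose length is $1+\gamma$ times the witness length, with constantly many queries and polylogarithmic communication. The protocol replaces the tensor structure of sumcheck by a random walk on small overlapping windows.
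\end{abstract}

\section{Introduction}
A user who outsources a computation wants to check the answer for much less than it would cost to find it. If the same data will be queried many times, the user can afford to prepare once. Sahraei, Maddah-Ali and Avestimehr \cite{SMA} studied this situation for the evaluation of a polynomial with $d$ coefficients, and asked for soundness against a server of unlimited power. Their verifier (the user) tabulates every possible outcome of a folding protocol. With this table, of size $O(d^{1+\epsilon})$, it checks a claim of the prover (the server) in time $O(d^\epsilon)$.

Such a table is an error-correcting encoding of the data, and the interaction is a sumcheck protocol for the code. Three resources are at stake: the length of the table, the number of entries read, and the time of the verifier. Sumcheck protocols for tensor codes trade them against each other. With $r$ rounds the messages have length about $d^{1/r}$, while the rate and the relative distance of the code are both raised to the power $r$. A fast verifier therefore pays with a long table or with many look-ups.

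Our purpose is to remove this trade-off. We construct a table that is barely longer than the data, from which a polylogarithmic-time verifier needs only constantly many entries.

\subsection{Setting and Objective.}
\label{sec:objective}
Let $f(x)=a_0+a_1x+\cdots+a_{d-1}x^{d-1}$ be a polynomial over a field $\F$, and fix a constant $\gamma\in(0,1]$. We look for an algorithm with the following properties.
\begin{itemize}
\item {\bf Short public table}: a deterministic one-time initialization produces a table of at most $(1+\gamma)d$ elements of $\F$. The prover runs the initialization too and keeps its results. Nothing is secret, so the table can be reused without limit.
\item {\bf Local verifier}: for each $x\in\F$, the verifier performs $\polylog d$ operations and reads $O(1)$ entries of the table. It reads the prover's messages in full.
\item {\bf Linear-time prover}: for each $x$, the honest prover performs $O(d)$ operations.
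\item {\bf Completeness}: the honest prover's claim is always accepted.
\item {\bf (Information-theoretic) soundness}: whatever the prover does, a false value of $f(x)$ is accepted with probability at most $1/2$.
\end{itemize}
An operation is an arithmetic operation on field elements or on words of $O(\log d)$ bits. We assume that the parties can list distinct field elements and sample uniformly from a finite set. Implicit constants, including the exponents in $\polylog$, may depend on $\gamma$ but not on $\F$.

\subsection{Related Work.}
The sumcheck protocol is due to Lund, Fortnow, Karloff and Nisan \cite{LFKN}. Applied to a low-degree extension \cite{BFLS}, it gives one look-up and a polylogarithmic verifier from a table of size $d^{1+\epsilon}$. Goldwasser, Kalai and Rothblum \cite{GKR} showed that this table supports uniform computations of small depth. Protocols with access to an encoded input are now called holographic interactive proofs \cite{GR}. Meir \cite{Meir} extended sumcheck to general tensor codes, and the table of \cite{SMA} is a tensor power of a Reed--Solomon code. Ron-Zewi and Rothblum \cite{RZR} used tensor codes of rate close to one with constantly many queries, at the price of sumcheck messages of length $d^{\epsilon}$. We know of no earlier code that combines constant rate, constantly many queries and polylogarithmic communication.

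Without a prover, Kedlaya and Umans \cite{KU} evaluate polynomials over finite fields in polylogarithmic time from a table of size about $d^{1+\epsilon}$. Larsen \cite{Larsen} proved that a table of linear size needs $\Omega(\log d)$ look-ups, for instance over a field of size about $d^2$. Our parameters are therefore unattainable without help. Likewise, codes of constant rate over a fixed alphabet cannot be locally decoded with constantly many queries \cite{KT}, and the high-rate codes of \cite{KMRS} use $\exp(O(\sqrt{\log d\log\log d}))$ queries. The good locally testable codes of \cite{DELLM,PK} have constant locality, but what they test is membership in the code, as opposed to a claim about the message.

In an interactive oracle proof the prover may send further long strings, which the verifier only samples. In that model one can have linear length and constantly many queries \cite{BCGRS}, even length approaching that of the witness \cite{RZR}. Folding-based commitments of this kind also give interactive local decoders \cite{GKRX}. In an interactive PCP \cite{KR} there is a single long string, followed by a short conversation. The constructions in \cite{KR,GKR} have a string of length polynomial in the witness length. With no interaction at all, Gay and Jeronimo \cite{GJ} recently obtained constant-query PCPs of length $O(n\log n)$, where $n$ is the size of the whole circuit.

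We borrow three ideas. Our windows are built from small nilpotent groups, in the spirit of the coset complexes of Kaufman and Oppenheim \cite{KO}; see also the codes in \cite{DLZ}. Lemma \ref{lem:spectral} is a version of the familiar angle computation in a Heisenberg group \cite{EJ}. Lowering a degree by means of an auxiliary coordinate is the idea of the zig-zag product \cite{RVW}, and we implement it with a bounded-independence sampler \cite{BR}. Finally, our last round is the distance amplification of Alon, Edmonds and Luby \cite{AEL}.

\subsection{Main Results.}
\begin{theorem}
\label{thm:eval}
For every constant $\gamma\in(0,1]$, every field $\F$ and all sufficiently large $d$, there is a public-coin verifiable polynomial evaluation algorithm with all the properties of Section \ref{sec:objective}. Its initialization takes $d\polylog d$ operations, and it has $O(\log d/\log\log d)$ rounds.
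\end{theorem}

We prove a more general statement. Let $L=\lceil\log_2 d\rceil$ and let $\EE$ be an extension field of $\F$, possibly $\F$ itself. A \emph{product query} is a list $u$ of pairs $(u_{b,0},u_{b,1})\in\EE^2$, for $0\le b<L$. Its value on $a\in\F^d$ is
\[
a[u]=\sum_{j=0}^{d-1}a_j\prod_{b=0}^{L-1}u_{b,\mathrm{bit}_b(j)} .
\]
The pairs $(1,x^{2^b})$ give $f(x)$. The pairs $(1-r_b,r_b)$ give the multilinear extension $\tilde a(r)$, which for Boolean $r$ is a single entry of $a$.

\begin{theorem}
\label{thm:main}
For every constant $\gamma\in(0,1]$ there is a constant $\lambda>0$ such that the following holds for every field $\F$ and all sufficiently large $d$. There are a linear map $\Tab:\F^d\to\F^M$, with $M\le(1+\gamma)d$, and a public-coin protocol. The verifier receives only a product query $u$ and a claimed value $v\in\EE$. It selects a position $J$ of the table, and either rejects or outputs a prediction $\sigma\in\EE$.
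\begin{enumerate}
\item[(i)] The position $J$ depends only on the verifier's coins and is uniformly distributed.
\item[(ii)] If $v=a[u]$ and the prover is honest, the verifier always outputs $\sigma=\Tab(a)_J$.
\item[(iii)] Run any two provers on the same query and the same coins, with different claimed values. The probability that neither is rejected and that their predictions coincide is at most $1-\lambda$.
\end{enumerate}
The map $\Tab$ takes $d\polylog d$ operations. The protocol has $O(\log d/\log\log d)$ rounds. The verifier performs $\polylog d$ operations over $\EE$, and the honest prover performs $O(d)$ after the initialization.
\end{theorem}

Theorem \ref{thm:eval} follows at once. The verifier accepts if $\sigma=\Tab(a)_J$. Taking one of the provers in (iii) to be the honest one shows that a false claim is accepted with probability at most $1-\lambda$, and $\lceil1/\lambda\rceil$ sequential repetitions bring this below $1/2$. Taking two honest provers with different data shows that $\Tab$ has relative distance at least $\lambda$. Property (iii) does not mention the table, which lets us also use tables that are damaged or were written by the prover.

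\begin{theorem}
\label{thm:ext}
Fix $\gamma\in(0,1]$, let $d$ be sufficiently large, and let $\Phi(x,a)$ be a predicate in log-space uniform NC.
\begin{enumerate}
\item[(a)] Product queries can be verified with $O(1)$ look-ups and $\polylog d$ operations even if a $\lambda/4$ fraction of the table is corrupted, with completeness and soundness errors at most $1/3$.
\item[(b)] Given $x$ with $|x|\le d$ and access to $\Tab(a)$ for $a\in\F_2^d$, the statement $\Phi(x,a)=1$ can be verified with $O(1)$ bit look-ups in time $(|x|+1)\polylog d$.
\item[(c)] Suppose that an instance $x$ of length $n$ specifies a witness length $d\le\poly(n)$. The statement ``$\Phi(x,a)=1$ for some $a\in\{0,1\}^d$'' has an interactive PCP with a string of at most $(1+\gamma)d$ bits, $O(1)$ bit queries, $\polylog n$ communication and verifier time $n\polylog n$.
\end{enumerate}
The protocols in (b) and (c) are public-coin, with perfect completeness, soundness error $1/2$, and a prover that runs in polynomial time given $a$. Their exponents may depend on $\Phi$.
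\end{theorem}

For example, the satisfiability of a 3CNF formula in $d$ variables can be verified from one string of $(1+\gamma)d$ bits, by reading $O(1)$ of them after a conversation of polylogarithmic length. These results are asymptotic. The exponents in $\polylog d$ are large, and we have not tried to reduce them.

\subsection{An Overview of the Algorithm.}
In a round of tensor sumcheck, the verifier descends into one of several disjoint parts of the table. If that round uses a code of rate $R$, a cheating prover can make its claims correct on about an $R$ fraction of the parts. Thus every round loses either rate or soundness. We avoid this loss by letting the parts overlap.

Write the index of a coefficient as a string of $m$ digits. In round $i$ the digits $i+1,\dots,m$ are still summed out, and the prover states the partial sums for a small \emph{window} of prefixes. Each window carries a few parity checks. They cost almost no rate, and they force a false message to be wrong on a fraction $\delta=1/\polylog d$ of the window. The verifier then moves to a random block of prefixes that overlaps the window, and opens one more digit. If the overlap contains a wrong value, the next message must be false too.

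So we need small blocks that hit every subset of density $\delta$ in the preceding window, with probability $1-O(1/\log d)$. We also need each prefix to lie in few windows, since every window has its own parity checks. We view digits as $2\times2$ matrices over a field of size $q$ and partition the prefixes into \emph{tiles}, in $q$ different ways. Tiles with a random label sample the preceding window well. Moreover, the new partition depends only on the new label, so the number of partitions does not grow from round to round.

One difficulty remains. With $q$ partitions we can afford only $\delta<1/q$, whereas the sampling property requires $\delta\gg1/q$. We therefore include cubic polynomials, called \emph{tags}, in each index, and read the label from a tag at one of $D\ll q$ points. Each prefix now lies in only $D$ windows, so $\delta$ can be roughly $1/D$. By four-wise independence, the tags detect sets of density roughly $1/D^2$, which is more than enough. Only the final round spends a constant fraction of the rate, to turn a surviving error into a constant probability of detection.

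\section{Interactive Verification on Overlapping Windows}
In this section we describe the table and the protocol of Theorem \ref{thm:main}.

\subsection{Preliminaries.}
Let $\theta\le\gamma/4$ be a constant such that $1/\theta$ is a power of two. The design parameters are positive integers $q,D,\kappa,\mu,m$, where $q$ is a power of two. Put
\[
Q=q^4,\qquad k_i=(\kappa+iD)\mu\quad(0\le i\le m).
\]
We assume that
\begin{equation}
\label{eq:assume}
\max\{D,1/\theta\}\le q,\qquad mD\le\kappa,\qquad 2q\le k_0,\qquad d\le k_0Q^{m+2}.
\end{equation}
In particular $k_m\le2\kappa\mu$. The parameters are chosen in Section \ref{sec:choice}. They are polylogarithmic in $d$ and tend to infinity.

\medskip\noindent{\bf Indices}: Let $K$ be the field with $q$ elements. It is used only for indexing and is unrelated to $\F$. Let $\Y=K^{2\times2}$, let $Z$ be the set of polynomials of degree at most three over $K$, and fix a set $\Sigma\subseteq K$ of $D$ \emph{seeds}. Define
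\[
\Omega_i=Z\times Z\times\Y^i,\qquad\text{so that}\qquad \Omega_i=\Omega_{i-1}\times\Y,\quad |\Omega_i|=Q^{i+2}.
\]
Pad $a$ with zeros to length $k_0Q^{m+2}$. Write an index as $j=j_0Q^m+\sum_{i=1}^mj_iQ^{i-1}$, with $0\le j_i<Q$ for $i\ge1$. Identify each such $j_i$ with a matrix $y_i\in\Y$, and identify $j_0<k_0Q^2$ with a point of $\Omega_0$ together with one of $k_0$ coordinates. Then $a$ becomes an array $a^{(0)}:\Omega_m\to\F^{k_0}$. Since $Q$ is a power of two, a product query factors along the digits:
\begin{equation}
\label{eq:factor}
a[u]=\sum_{p\in\Omega_0}\ \sum_{y\in\Y^m}w_1(y_1)\cdots w_m(y_m)\,\big\langle w_0(p),a^{(0)}(p,y)\big\rangle .
\end{equation}
Here $w_0:\Omega_0\to\EE^{k_0}$ and $w_i:\Y\to\EE$, and each of their entries is a product of at most $L$ entries of $u$.

\medskip\noindent{\bf Tiles}: For $\alpha\in K$ define
\[
n_\alpha=\begin{pmatrix}1\\ \alpha\end{pmatrix},\qquad
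\bar n_\alpha=\begin{pmatrix}\alpha\\ 1\end{pmatrix},\qquad
N_\alpha=n_\alpha\bar n_\alpha^{T}=\begin{pmatrix}\alpha&1\\ \alpha^2&\alpha\end{pmatrix}.
\]
As $K$ has characteristic two, $\bar n_\alpha^Tn_\alpha=0$ and $N_\alpha n_\alpha=0$. Let $\N$ be the three-dimensional space of matrices with equal diagonal entries. For $i\ge1$, a pair $(A,b)\in\N\times K^2$ transforms $y\in\Y^i$ by the simultaneous substitutions
\begin{align}
y_j&\mapsto y_j+A\,y_{j+1}N_\alpha^T\quad(j<i), & y_i&\mapsto y_i+b\,n_\alpha^T, &&\text{if $i$ is even},\label{eq:even}\\
y_j&\mapsto y_j+N_\alpha\, y_{j+1}A^T\quad(j<i), & y_i&\mapsto y_i+n_\alpha b^T, &&\text{if $i$ is odd}.\label{eq:odd}
\end{align}
Transposing all the $y_j$ exchanges the two rules. Every increment in \eqref{eq:even} ends in the factor $n_\alpha^T$, so it leaves all the products $y_jN_\alpha^T$ unchanged. Hence \eqref{eq:even}, and likewise \eqref{eq:odd}, is an action of the additive group $\N\times K^2$. We call its orbits the \emph{$\alpha$-tiles} of $\Y^i$. They partition $\Y^i$ into sets of size at most $q^5$. The one-point set $\Y^0$ is its own tile for every label.

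\medskip\noindent{\bf Blocks, windows and cells}: Let $Z_{s,\alpha}=\{z\in Z:z(s)=\alpha\}$. For $i\ge1$ and $s\in\Sigma$, the \emph{$s$-blocks} of $\Omega_i$ are the sets
\[
Z_{s,\alpha}\times Z\times T\quad(i\text{ even}),\qquad\qquad Z\times Z_{s,\alpha}\times T\quad(i\text{ odd}),
\]
where $\alpha\in K$ and $T$ is an $\alpha$-tile of $\Y^i$. The only $s$-block of $\Omega_0$ is $\Omega_0$. For each $s$, the $s$-blocks partition $\Omega_i$ into sets of size at most $q^{12}$. An \emph{$s$-window} of $\Omega_i$ is a set $B\times\Y$, where $B$ is an $s$-block of $\Omega_{i-1}$. An \emph{$\alpha$-cell} is a set $Z\times Z\times T$, where $T$ is an $\alpha$-tile of $\Y^m$. The $s$-windows partition $\Omega_i$, and the $\alpha$-cells partition $\Omega_m$. Windows and cells have at most $Q^4$ points, which we order lexicographically.

\medskip\noindent{\bf Three small codes}: Put
\[
P=k_mQ^4,\qquad e=\lceil\log_2P\rceil,\qquad \delta=\frac1{2\kappa e}.
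\]
\begin{lemma}
\label{lem:par}
For a window $S$ of $\Omega_i$, $1\le i\le m$, there is a linear map $\Par$ from arrays $S\to\F^{k_{i-1}}$ to arrays $S\to\F^\mu$ such that, for every $g\ne0$, the pair $(g,\Par(g))$ is nonzero on at least $\delta|S|$ points. It can be computed with $\poly(P)$ operations.
\end{lemma}
\begin{proof}
Take an extension $\F'$ of $\F$ of degree at most $e$ with at least $P$ elements, of the smallest possible degree. Let $r=\lfloor\mu|S|/e\rfloor$. Multiply $g$ by an $r\times k_{i-1}|S|$ Cauchy matrix over $\F'$, which exists because $r+k_{i-1}|S|\le P$. Expand the result in a basis over $\F$, pad it with zeros to length $\mu|S|$, and assign $\mu$ symbols to each point. All square submatrices of a Cauchy matrix are invertible, so $(g,\Par(g))$ has at least $r+1>\mu|S|/e$ nonzero symbols. A point holds at most $k_m\le2\kappa\mu$ of them.
\end{proof}

\begin{fact}[see \cite{Forney}]
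\label{fact:good}
There is a constant $\Delta=\Delta(\theta)>0$ such that, for every field $\F$, all large $n$ and every integer $n'\in[(1+\theta)n,2n]$, a linear code $\F^n\to\F^{n'}$ of relative distance at least $\Delta$ can be constructed and applied with $\poly(n)$ operations.
\end{fact}
Over a large field this is a Reed--Solomon code. Over a small field one concatenates a Reed--Solomon code over an extension with a greedily chosen Gilbert--Varshamov code, and pads with zeros.

We use Fact \ref{fact:good} twice. First, let $t=\lceil(1+\theta)k_m/q\rceil$. We encode $\F^{k_m}$ into $\F^{qt}$ and cut the codeword into $q$ \emph{shares}. This gives linear maps $\Sh_\alpha:\F^{k_m}\to\F^t$, for $\alpha\in K$, such that a nonzero vector has at least $\Delta q$ nonzero shares. Second, for a cell $C$ we let $\Enc$ encode arrays $C\to\F^t$ into exactly $(1+\theta)t|C|$ symbols. This length is an integer because $q$ divides $|C|$.

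We apply the same matrices to vectors over $\EE$. All three distance bounds remain valid, as one sees by expanding a vector in a basis of $\EE$ over $\F$ and looking at a nonzero component.

\subsection{The Initialization Phase.}
The initialization builds arrays $a^{(i)}:\Omega_m\to\F^{k_i}$. Each is obtained from its predecessor by appending $D$ slots of width $\mu$, one for each seed. For an array $h$ of width $k_i$, we write $h^-$ for its first $k_{i-1}$ coordinates and $h^s$ for the new slot of the seed $s$. The procedure is given in Algorithm \ref{alg:init}. The verifier stores only $\Tab(a)$. The prover stores $a^{(m)}$, which contains all the earlier arrays.

\begin{algorithm}[ht]
\caption{Computation of the Look-up Table}
\label{alg:init}
\begin{algorithmic}[1]
\Statex {\bf Input:} the array $a^{(0)}$.\qquad {\bf Output:} the table $\Tab(a)$.
\For{$i=1,\dots,m$}
\State Let $(a^{(i)})^-=a^{(i-1)}$.
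\For{every $s\in\Sigma$, every $s$-window $S$ of $\Omega_i$ and every suffix $y\in\Y^{m-i}$}
\State On $S\times\{y\}$, let $(a^{(i)})^s$ be $\Par$ of the restriction of $a^{(i-1)}(\cdot,y)$ to $S$.
\EndFor
\EndFor
\For{every $\alpha\in K$ and every $\alpha$-cell $C$}
\State Append the \emph{segment} $\Enc\big((\Sh_\alpha(a^{(m)}(p)))_{p\in C}\big)$ to the table, at the address $(\alpha,C)$.
\EndFor
\end{algorithmic}
\end{algorithm}

We lay out a segment by giving $(1+\theta)t$ of its symbols, on average, to each point of the cell. Concretely, for each $y$ in the tile of $C$, a run of $(1+\theta)tQ^2$ symbols is stored at the location $(\alpha,y)$. Addresses are then easy to compute, and the length of the table is
\begin{equation}
\label{eq:length}
M=(1+\theta)\,t\,q\,Q^{m+2}.
\end{equation}

\subsection{The Evaluation Phase.}
For $0\le i\le m$ define the partial sums $h_i:\Omega_i\to\EE^{k_i}$ by
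\[
h_i(p)=\sum_{y_{i+1},\dots,y_m\in\Y}w_{i+1}(y_{i+1})\cdots w_m(y_m)\;a^{(i)}(p,y_{i+1},\dots,y_m).
\]
In particular $h_m=a^{(m)}$. In round $i$ the honest prover sends $h_i$ on the current window $S_i$. In the final round it sends the $\alpha$-shares of $h_m$ on a cell. The verifier follows Algorithm \ref{alg:verify}. To simplify the analysis, it finishes the interaction even after a check has failed.

\begin{algorithm}[ht]
\caption{Verification of a Product Query, Verifier's Protocol}
\label{alg:verify}
\begin{algorithmic}[1]
\Statex {\bf Input:} a query $u$ and a value $v$.\qquad {\bf Output:} reject, or a prediction $\sigma$ for a position $J$.
\State Compute $w_0,\dots,w_m$. Let $B_0=\Omega_0$ and let $s_0$ be a fixed seed.
\For{$i=1,\dots,m$}
\State Let $S_i=B_{i-1}\times\Y$ and receive $\hat h_i:S_i\to\EE^{k_i}$.
\State \label{ln:par}Check that $\hat h_i^{s_{i-1}}=\Par(\hat h_i^-)$.
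\State Compute $\varphi(p)=\sum_{y\in\Y}w_i(y)\,\hat h_i^-(p,y)$ for all $p\in B_{i-1}$.
\State \label{ln:first}If $i=1$, check that $\sum_{p\in\Omega_0}\langle w_0(p),\varphi(p)\rangle=v$.
\State \label{ln:fold}If $i>1$, check that $\varphi=\hat h_{i-1}$ on $B_{i-1}\cap S_{i-1}$.
\State Choose $p_i\in S_i$ uniformly and reveal it.
\State If $i<m$, choose $s_i\in\Sigma$ uniformly, reveal it, and let $B_i$ be the $s_i$-block containing $p_i$.
\EndFor
\State Choose $\alpha\in K$ uniformly, reveal it, and let $C$ be the $\alpha$-cell containing $p_m$.
\State \label{ln:share}Receive $\hat c:C\to\EE^t$. Check that $\hat c(p)=\Sh_\alpha(\hat h_m(p))$ for all $p\in C\cap S_m$.
\State Choose a uniform position $J$ in the segment $(\alpha,C)$. Let $\sigma$ be the matching symbol of $\Enc(\hat c)$.
\State \Return reject if a check failed, and $(J,\sigma)$ otherwise.
\end{algorithmic}
\end{algorithm}

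\section{Performance Analysis}
\noindent{\bf Completeness}: By \eqref{eq:factor}, $a[u]=\sum_p\langle w_0(p),h_0(p)\rangle$. Since $(a^{(i)})^-=a^{(i-1)}$, we have $h_{i-1}(p)=\sum_yw_i(y)h_i^-(p,y)$. So the honest prover passes lines \ref{ln:first} and \ref{ln:fold}. The relation in line \ref{ln:par} holds for $a^{(i)}(\cdot,y)$ on $S_i$ for every suffix $y$. It is linear, so it holds for $h_i$. Finally, line \ref{ln:share} holds by definition, and $\Enc(\hat c)$ is the stored segment. This proves (ii).

\medskip\noindent{\bf Distribution of the Look-up}: The choices of the verifier do not depend on the prover's messages. The point $p_1$ is uniform in $S_1=\Omega_1$. If $p_i$ is uniform in $\Omega_i$, then for each seed a uniform point of its block is again uniform, so $p_{i+1}$ is uniform in $\Omega_{i+1}$. Thus the segment $(\alpha,C)$ is selected with probability $|C|/(q|\Omega_m|)$, which is proportional to its length. This proves (i).

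\medskip\noindent{\bf (Information-theoretic) soundness}: We need four lemmas. The first concerns a space of fixed dimension, which will parametrize the matrix part of every window. Let $\Gamma=\N\times K^2\times K^2\times K^2$. For $\alpha\in K$, let $(\tau_1,\tau_2,\tau_3)\in K^3$ act on $\Gamma$ by
\begin{equation}
\label{eq:move}
(A,b,c,c')\mapsto(A+\tau_1N_\alpha,\ b+\tau_1N_\alpha c,\ c+\tau_2n_\alpha,\ c'+\tau_3n_\alpha).
\end{equation}
This is a group action because $N_\alpha n_\alpha=0$. Let $\Pi_\alpha$ be the operator that averages a real function over its orbits. It is an orthogonal projection. Norms are taken with respect to the uniform probability measure.

\begin{lemma}
\label{lem:spectral}
If $g:\Gamma\to\mathbb R$ has mean zero, then $\sum_{\alpha\in K}\|\Pi_\alpha g\|^2\le3\|g\|^2$.
\end{lemma}
\begin{proof}
We must show that $\sum_\alpha\Pi_\alpha$ has norm at most $3$ on the functions of mean zero. Fix a nontrivial additive character $\psi:K\to\{\pm1\}$. For linear forms $\xi$ on $\N$ and $\chi,\zeta$ on $K^2$, consider the space of functions
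\[
\psi\big(\xi(A)+\chi(b)+\zeta(c')\big)\,F(c),\qquad F:K^2\to\mathbb R .
\]
These spaces form an orthogonal decomposition of all functions on $\Gamma$. Each is preserved by $\Pi_\alpha$, which replaces $F(c)$ by
\[
\mathbf 1[\zeta(n_\alpha)=0]\cdot\mathbf 1\big[\xi(N_\alpha)+\chi(n_\alpha)\,\bar n_\alpha^Tc=0\big]\cdot\Ex_{\tau\in K}F(c+\tau n_\alpha).
\]
A nonzero linear form on $K^2$ vanishes at $n_\alpha$ for at most one $\alpha$. There are four cases.

If $\zeta\ne0$, then $\Pi_\alpha$ is nonzero for at most one $\alpha$.

If $\zeta=\chi=0$ and $\xi\neq0$, then $\xi(N_\alpha)$ is a nonzero polynomial in $\alpha$ of degree at most two. So $\Pi_\alpha$ is nonzero for at most two $\alpha$.

If $\zeta=\chi=\xi=0$, then $F$ has mean zero, and we expand it in nontrivial characters of $K^2$. Each of them is fixed by at most one $\Pi_\alpha$ and annihilated by the others.

Finally, let $\zeta=0$ and $\chi\ne0$. For all but at most one $\alpha$ we have $\chi(n_\alpha)\ne0$. The second indicator then defines a line in direction $n_\alpha$, and $\Pi_\alpha$ is the projection onto the indicator function of this line. Lines in different directions meet in exactly one point. So the Gram matrix of their normalized indicators has diagonal entries $1$ and off-diagonal entries $1/q$, and its norm is at most $2$. The sum of these projections has the same norm as the Gram matrix. The exceptional $\alpha$ adds at most $1$.
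\end{proof}

\begin{lemma}
\label{lem:tile}
Let $i\ge1$, let $T$ be a tile of $\Y^{i-1}$, and let $U\subseteq T\times\Y$ have density $\rho>0$. Choose $y\in T\times\Y$, $\alpha\in K$ and $s\in\Sigma$ uniformly and independently. Let $\mathcal E$ be an event determined by $\alpha$, $s$ and the $\alpha$-tile of $y$. If $\Pr[\mathcal E\mid y]\le\eta$ for every $y\in U$, then
\[
\Pr[\mathcal E]\le\eta+\sqrt{3/(q\rho)} .
\]
\end{lemma}
\begin{proof}
We treat odd $i$. For even $i$, transpose all the $y_j$ in the argument. Let $\beta$ be the label of $T$ and fix $y^0\in T$. Map $(A,b,c,c')\in\Gamma$ to the point $y$ with
\[
y_j=y_j^0+A\,y_{j+1}^0N_\beta^T\quad(j<i-1),\qquad y_{i-1}=y_{i-1}^0+b\,n_\beta^T,\qquad y_i\bar n_\beta=c,\qquad y_i\begin{pmatrix}1\\0\end{pmatrix}=c' .
\]
For $i=1$ only the last two equations are present. They determine $y_i$, because $\bar n_\beta$ and $(1,0)^T$ form a basis. The map is affine and its image is $T\times\Y$, so it carries the uniform distribution to the uniform distribution.

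We claim that it sends each orbit of \eqref{eq:move} into a single $\alpha$-tile. For $j<i-1$, the move adds $\tau_1N_\alpha y^0_{j+1}N_\beta^T=\tau_1N_\alpha y_{j+1}N_\beta^T$ to $y_j$. To $y_{i-1}$ it adds $\tau_1N_\alpha c\,n_\beta^T=\tau_1N_\alpha y_iN_\beta^T$. To $y_i$ it adds a matrix whose columns are multiples of $n_\alpha$. This is an instance of \eqref{eq:odd}, with $\tau_1N_\beta$ in the role of $A$, and the claim follows.

Now regard $\mathbf 1_U$ and $\mathbf 1_{\mathcal E}$ as functions on $\Gamma$. By the claim, $\Pi_\alpha\mathbf 1_{\mathcal E}=\mathbf 1_{\mathcal E}$ for each fixed $\alpha$ and $s$. The function $g=\mathbf 1_U-\rho$ has mean zero and $\|g\|^2\le\rho$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:spectral},
\[
\rho\eta\ \ge\ \Ex[\mathbf 1_{\mathcal E}\mathbf 1_U]\ =\ \rho\Pr[\mathcal E]+\Ex[\mathbf 1_{\mathcal E}\,\Pi_\alpha g]\ \ge\ \rho\Pr[\mathcal E]-\sqrt{3\rho/q}.\qedhere
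\]
\end{proof}

\begin{lemma}
\label{lem:tag}
Let $W\subseteq Z$ have density at least $\rho>0$. The fraction of pairs $(s,\alpha)\in\Sigma\times K$ with $W\cap Z_{s,\alpha}=\emptyset$ is at most $2/(D\sqrt\rho)$.
\end{lemma}
\begin{proof}
Call these pairs missed, and write their fraction as $\nu/D$. We must show $\nu\le2/\sqrt\rho$, so assume $\nu\ge1$. For a uniform $z\in Z$, let $H$ count the seeds $s$ for which $(s,z(s))$ is missed. It is a sum of four-wise independent indicators with total mean $\nu$, so $\Ex(H-\nu)^4\le\nu+3\nu^2\le4\nu^2$. Since $H=0$ on $W$, we get $\rho\nu^4\le4\nu^2$.
\end{proof}

Define
\begin{equation}
\label{eq:eps}
\varepsilon=\frac1D\sqrt{\frac8\delta}+\sqrt{\frac6{q\delta}}\ .
\end{equation}

\begin{lemma}
\label{lem:hit}
Let $S$ be a window of $\Omega_i$ and let $X\subseteq S$ have density at least $\delta$. For uniform and independent $p\in S$ and $s\in\Sigma$, the $s$-block of $p$ is disjoint from $X$ with probability at most $\varepsilon$.
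\end{lemma}
\begin{proof}
We treat odd $i$. For even $i$, exchange the two tags. Then $S=Z_0\times Z\times(T\times\Y)$, where $Z_0\subseteq Z$ and $T$ is a tile of $\Y^{i-1}$. For $y\in T\times\Y$ put
\[
W_y=\{z'\in Z:\ (z,z',y)\in X\text{ for some }z\}.
\]
The average density of $W_y$ is at least $\delta$. Hence the set $U$ of those $y$ for which $W_y$ has density at least $\delta/2$ has density at least $\delta/2$ in $T\times\Y$.

Write $p=(z,z',y)$ and $\alpha=z'(s)$. Then $y$, $\alpha$ and $s$ are uniform and independent. The $s$-block of $p$ is the product of $Z\times Z_{s,\alpha}$ with the $\alpha$-tile of $y$. So the event $\mathcal E$ that it is disjoint from $X$ has the form required in Lemma \ref{lem:tile}. This event implies $W_y\cap Z_{s,\alpha}=\emptyset$, so Lemma \ref{lem:tag} gives $\Pr[\mathcal E\mid y]\le\sqrt{8/\delta}/D$ for all $y\in U$. Lemma \ref{lem:tile} now gives the bound.
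\end{proof}

We turn to property (iii). Fix two provers with claims $v\ne v'$. We may assume that they are deterministic. Mark the messages of the second with a prime, and let $X_i\subseteq S_i$ be the set of points where $\hat h_i\ne\hat h_i'$. This set is determined before $p_i$ and $s_i$ (or $p_m$ and $\alpha$) are chosen. Call round $i$ \emph{dense} if $|X_i|\ge\delta|S_i|$. Let $\mathcal A$ be the event that both runs pass all checks and give the same prediction.

Suppose that both runs pass all checks. By line \ref{ln:first}, $\hat h_1^-\ne(\hat h'_1)^-$. Whenever $\hat h_i^-\ne(\hat h_i')^-$, line \ref{ln:par} and Lemma \ref{lem:par}, applied to the difference, show that round $i$ is dense. If $i<m$ and $B_i$ meets $X_i$, then line \ref{ln:fold} forces $\hat h_{i+1}^-\ne(\hat h'_{i+1})^-$. So round $m$ is dense unless, for some $i<m$, round $i$ is dense and $B_i\cap X_i=\emptyset$. By Lemma \ref{lem:hit} and a union bound,
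\begin{equation}
\label{eq:early}
\Pr[\mathcal A\text{ and round $m$ is not dense}]\le(m-1)\varepsilon .
\end{equation}

Next, condition on any history up to the messages of round $m$ in which that round is dense. The window $S_m$ is the product of a set of tag pairs with a set $T\times\Y$. Let $U$ be the projection of $X_m$ to $T\times\Y$. Its density is at least $\delta$. Let $\mathcal E$ be the event that
\[
\Sh_\alpha\big(\hat h_m(p)-\hat h_m'(p)\big)=0\qquad\text{for all }p\in C\cap S_m .
\]
It is determined by $\alpha$ and the $\alpha$-tile of the matrix part $y$ of $p_m$. If $y\in U$, fix a point $p\in X_m$ with matrix part $y$. A cell contains all tags, so $p\in C$ for every $\alpha$. The difference at $p$ has at least $\Delta q$ nonzero shares, and thus $\Pr[\mathcal E\mid y]\le1-\Delta$. By Lemma \ref{lem:tile}, $\Pr[\mathcal E]\le1-\Delta+\varepsilon$.

If $\mathcal E$ does not occur, then either a run fails line \ref{ln:share} or $\hat c\ne\hat c'$. In the second case the predictions differ with probability at least $\Delta$ over the choice of $J$. The conditional probability of $\mathcal A$ is therefore at most $1-(\Delta-\varepsilon)\Delta$. Together with \eqref{eq:early}, this gives
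\begin{equation}
\label{eq:sound}
\Pr[\mathcal A]\le1-\Delta^2+m\varepsilon .
\end{equation}

\medskip\noindent{\bf Complexity of the Initialization}: The window or cell through a given point can be listed with $\poly(P,L)$ operations, directly from \eqref{eq:even} and \eqref{eq:odd}. Algorithm \ref{alg:init} goes through $mD+q$ partitions of $\Omega_m$ and spends $\poly(P,L)$ operations on each part. The total is $|\Omega_m|\poly(P,L)$.

\medskip\noindent{\bf Complexity of the Verifier}: There are $m+1$ messages from the prover, each of at most $P$ elements. Computing the weights and performing all checks takes $\poly(P,L)$ operations.

\medskip\noindent{\bf Complexity of the Prover}: The prover obtains $h_i$ on $S_i$ from the stored array on $S_i\times\Y^{m-i}$, by summing out one digit at a time. This takes $O(k_m|S_i|Q^{m-i})$ operations. We have $|S_1|=Q^3$ and $|S_i|\le Q^4$, so the total is
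\[
O\Big(k_mQ^{m+2}+k_m\sum_{i\ge2}Q^{m+4-i}\Big)+\poly(P,L)=O(k_mQ^{m+2})+\poly(P,L).
\]

\subsection{The Choice of the Parameters.}
\label{sec:choice}
Let $D=L^4$ and $\kappa=L^5$, and let $q$ be the power of two in $[L^8,2L^8)$. Let $m$ be the largest integer with $L^9Q^{m+2}\le d$, and put
\[
\mu=\big\lceil d/(L^5Q^{m+2})\big\rceil .
\]
Then $L^4\le\mu\le L^4Q$ and $d\le k_0Q^{m+2}\le(1+L^{-4})d$. For large $d$ we have $1\le m\le L/\log_2L$, and all the conditions in \eqref{eq:assume} hold. Also $P=O(L^{169})$. This gives the claimed bounds on the rounds and on the three complexities.

Since $e=O(\log L)$, we have $\delta\ge L^{-6}$ for large $d$. By \eqref{eq:eps},
\[
\varepsilon\le\frac{\sqrt8+\sqrt6}{L}<\frac6L,\qquad\text{so}\qquad m\varepsilon\le\frac6{\log_2L}\longrightarrow0 .
\]
Hence \eqref{eq:sound} proves (iii) with $\lambda=\Delta^2/2$. Finally, $k_m/k_0=1+m/L$ and $q/k_0\le2/L$, so \eqref{eq:length} gives
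\[
M\le(1+\theta)\big((1+\theta)k_m+q\big)Q^{m+2}=\big((1+\theta)^2+o(1)\big)d\le(1+\gamma)d .
\]
This completes the proof of Theorem \ref{thm:main}.

\section{Discussion: Extending the Results to General Computations and Untrusted Tables}
We now prove Theorem \ref{thm:ext}. Say that a run of Algorithm \ref{alg:verify} \emph{passes against} a string $\pi\in\F^M$ if it outputs $\sigma=\pi_J$.

\medskip\noindent{\bf Corrupted tables}: Let $\pi$ differ from $\Tab(a)$ in at most a $\lambda/4$ fraction of the positions. The prover may know $\pi$. Because $J$ is uniform, an honest run passes against $\pi$ with probability at least $1-\lambda/4$, and a run with a false claim passes with probability at most $1-3\lambda/4$. Perform $\lceil16/\lambda^2\rceil$ runs in sequence, and accept if at least a $1-\lambda/2$ fraction of them pass. The two bounds hold conditionally on the earlier runs, so the Azuma--Hoeffding inequality bounds both errors by $\exp(-2)<1/3$. This proves (a).

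\medskip\noindent{\bf General computations}: We use the following form of the theorem of Goldwasser, Kalai and Rothblum.

\begin{fact}[\cite{GKR}; see also \cite{GR,RR}]
\label{fact:gkr}
Every predicate $\Phi$ in log-space uniform NC has a public-coin protocol in which the verifier does not read the input $X\in\{0,1\}^n$. It runs in time $\polylog n$, and either rejects or outputs a claim $\tilde X(r)=v$ about the multilinear extension of $X$ over a finite field $\EE$ of characteristic two. If $\Phi(X)=1$, a polynomial-time prover always makes it output a true claim. If $\Phi(X)=0$, no prover makes it output a true claim with probability above $1/2$.
\end{fact}
The original formulation uses a different low-degree extension, and one further sumcheck converts its claim to the multilinear one. We are free to replace $\EE$ by an extension.

Pad $a$ and a self-delimiting encoding of $x$ with zeros to a common length that is a power of two, and let $X$ be their concatenation. Then $\tilde X(r)$ is an affine function of a single value $\tilde a(r')$, with $r'\in\EE^L$. The verifier computes the coefficients of this function from $x$ in quasi-linear time. The prover states $\tilde a(r')$, the verifier checks that it agrees with the claim, and it remains to verify one product query. By Theorem \ref{thm:main} with $\F=\F_2$, a false statement is rejected with probability at least $\lambda/2$. Constantly many repetitions prove (b).

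\medskip\noindent{\bf Tables written by the prover}: For (c), the honest string is $\Tab(a)$, where $a$ is a witness. Let $\pi\in\F_2^M$ be arbitrary. For each $r\in\EE^L$, there is at most one value $v$ for which some prover, claiming that the multilinear extension at $r$ is $v$, passes against $\pi$ with probability above $1-\lambda/2$. Indeed, two such provers with different values would both predict $\pi_J$ with probability above $1-\lambda$, contrary to (iii). Let $\mathcal O(r)$ be this value, or $0$ if there is none. Thus $\pi$ determines a function $\mathcal O:\EE^L\to\EE$, and any claim other than $\mathcal O(r)$ fails with probability at least $\lambda/2$. For the honest string, $\mathcal O=\tilde a$.

It now suffices to give a protocol with three queries to $\mathcal O$. This part is standard; compare \cite{BFLS,KR}. Take $|\EE|$ to be at least a large constant times $L^3$, and let $\mathrm{eq}(r,j)=\prod_b\big(r_bj_b+(1-r_b)(1-j_b)\big)$. We let $\Phi$ ignore all witness bits after the first $d$. The verifier performs three tests.
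\begin{enumerate}
\item It sends a random line in $\EE^L$, receives a univariate polynomial of degree at most $L$, and compares it with $\mathcal O$ at a random point of the line.
\item It sends a random $r''\in\EE^L$ and runs the sumcheck protocol \cite{LFKN} on the claim
\[
\textstyle\sum_{j\in\{0,1\}^L}\mathrm{eq}(r'',j)\,\mathcal O(j)(\mathcal O(j)-1)=0 .
\]
\item As in (b), it reduces $\Phi(x,a)=1$ to a claim $\tilde a(r')=v$. It then runs the sumcheck protocol on $\sum_{j\in\{0,1\}^L}\mathrm{eq}(r',j)\,\mathcal O(j)=v$.
\end{enumerate}
Each sumcheck uses the degree bound $2L+1$ and ends with one query to $\mathcal O$ at a uniformly random point. Completeness is clear.

Suppose that $x$ has no witness. The low-degree test theorem \cite{ALMSS} gives an absolute constant $c_0>0$ such that, over a field of this size, test 1 rejects with probability at least $c_0$ unless $\mathcal O$ agrees with a polynomial $G$ of total degree at most $L$ on $9/10$ of the points. So assume that $G$ exists. Replacing $\mathcal O$ by $G$ changes the acceptance probability of test 2, or of test 3, by at most $1/10$. If $G$ is not Boolean on $\{0,1\}^L$, the sum in test 2 is a nonzero multilinear polynomial in $r''$, and that test accepts with probability at most $1/10+o(1)$. Otherwise the values of $G$ on the cube form a fixed string that is not a witness. By Fact \ref{fact:gkr}, test 3 then accepts with probability at most $1/2+1/10+o(1)$. In every case the verifier rejects with probability at least $c_1=\min\{c_0,1/3\}$.

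In the actual protocol the prover states the three values of $\mathcal O$ at the end, and each is checked by one run of Algorithm \ref{alg:verify} against $\pi$. Whenever the true values would lead to rejection, the prover must misstate one of them. Hence a false instance is rejected with probability at least $c_1\lambda/2$, after three bit queries. Constantly many sequential repetitions with the same string prove (c).

\medskip
Two questions remain open here: whether the table can be computed in $O(d)$ operations, and whether the exponent in the verifier's time can be made small enough for practical use.

\end{document}
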